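# Is permutation symmetry the only constraint on training a ReLU network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow obeys conservation laws that hold for all data, and for shallow networks the list of these laws is known to be complete. We solve the corresponding problem for stochastic gradient descent (SGD), in a form that covers all initializations at once. A training sequence defines a map from initial weights to trained weights. We determine exactly which maps can be approximated in this way, in probability over the initialization. The result holds for bias-free two-layer ReLU networks of any width, with input dimension at least two, a constant learning rate, inputs in the unit ball and labels $\pm1$. For the squared loss, *every* permutation equivariant map can be approximated. For the logistic loss, this holds if and only if the learning rate exceeds $1$. Otherwise there is exactly one more constraint, a one-sided form of the balancedness law. Our proof treats neurons as tokens and shows that SGD can compute *contextual mappings*, a notion introduced for Transformers by Yun et al. (2020).

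## 1 Introduction

Some properties of a trained network are decided by its initialization, whatever the data may be. Neurons that start equal stay equal. Under gradient flow, a ReLU neuron with input weights $w$ and output weight $a$ keeps its value of $a^2-\|w\|^2$ (Du et al., 2018). Such facts underlie many analyses of convergence and implicit bias. They also limit what can be done by someone who designs the data without seeing the initialization, as in dataset distillation, machine teaching and data poisoning.

Marcotte et al. (2023) asked whether the known conservation laws are the only ones. Their theory concerns a single trajectory of gradient flow. A nonzero step size breaks these laws (Kunin et al., 2021), which leaves several questions. What replaces them for SGD? Are there laws that tie together different runs on the same data? Can one training sequence take almost every initialization to a target, or even take each to its own target?

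We answer these questions for two-layer ReLU networks by borrowing an idea from the theory of Transformers. An SGD step applies the same rule to every neuron, as a Transformer layer does to every token. The neurons interact only through one scalar, the derivative of the loss. Yun et al. (2020) overcame similar restrictions in three stages. They quantize the tokens, sweep through the quantization cells until each token carries a code for the whole sequence, and map each code to an output. We carry out this plan with neurons as tokens and training examples as layers.

### 1.1 Summary of our contributions

- We prove that SGD approximates every permutation equivariant map from initial to final weights when the learning rate times the Lipschitz constant of the loss exceeds $1$ (Theorem 2).
- At or below this threshold, we show that one inequality per neuron is the only additional constraint (Theorem 3).
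- We deduce all continuous conserved and monotone quantities of SGD, including joint laws of several runs (Corollary 4). We also show that any network can be taught from an unknown initialization, at any learning rate and without overparameterization (Corollary 5).

### 1.2 Related works & notation

**Laws of training.** Marcotte et al. (2023; 2025) establish the completeness of the known gradient flow laws for shallow networks, and study their approximate conservation under SGD. Yang et al. (2025) derive topological constraints from permutation equivariance for smooth updates. Estimates showing that small SGD steps preserve $|a|\le\|w\|$ are also known (e.g., Glasgow, 2024). Our contribution is the converse for SGD: nothing else constrains the limits of training maps.

**Designing the training data.** Iterative teaching (Liu et al., 2017) uses information about the learner's state. Zhu et al. (2018) discuss the difficulties of unknown learners and of many learners sharing one dataset. Wang et al. (2018) pose dataset distillation for random initializations and analyze linear regression. Kinoshita et al. (2026) obtain guarantees for two-layer networks retrained from a fixed reference initialization. Shumailov et al. (2021) attack SGD by reordering data. Gradient descent can also simulate computations when the model or its starting point is specially chosen (Chatziafratis et al., 2019; Abbe & Sandon, 2020). We know of no earlier characterization of the maps that SGD induces on a distribution of initializations.

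**Universal approximation.** The three-stage plan, the sweep and the notion of contextual mapping are due to Yun et al. (2020). Contracting cells to points and then moving the points is a technique from the control of neural ODEs (Li et al., 2023; Ruiz-Balet & Zuazua, 2023). Marcotte & Bruna (2026) prove interpolation theorems for self-attention. In those works the layers steer the data. Here the data steer the weights.

**Notation.** We write $\sigma(t)=\max(t,0)$, $[m]=\{1,\dots,m\}$, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. A *neuron* is a vector $v=(a,w)=(a,w_1,\dots,w_d)$, and $e_0,\dots,e_d$ are the corresponding basis vectors. A *state* is a tuple $\theta=(\theta_1,\dots,\theta_m)$ of neurons $\theta_j=(a^j,w^j)$, with norm $\max_j\|\theta_j\|$. Throughout, $m\ge1$, $d\ge2$, and all maps are Borel.

## 2 Training maps

A state defines the network $f_\theta(x)=\sum_j a^j\sigma(w^j\cdot x)$. The loss on an example $(x,y)\in\mathbb B\times\{\pm1\}$ is $\phi(yf_\theta(x))$. We assume that $\phi$ is $C^2$, with $\phi'(0)\ne0$ and $\phi''(0)\neq0$. This includes the squared, logistic and exponential losses.

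Fix a learning rate $\eta>0$. One SGD step on both layers is
$$
\theta_j\leftarrow\theta_j+c\,X_x(\theta_j),\qquad X_x(a,w)=\mathbb 1\{w\cdot x>0\}\,(w\cdot x,\;ax),\qquad c=-\eta y\,\phi'(yf_\theta(x)).\tag{1}
$$
Note that $X_x(v)$ is positively homogeneous in each of $x$ and $v$. For a finite sequence $D$ of examples, the *training map* $S_D$ applies (1) to them in order. A run has a *tie* if $w^j\cdot x=0$ for some $j$ at some step.

The threshold in our theorems involves
$$\rho=\eta\,\sup_t|\phi'(t)|.$$
Thus $\rho=\eta$ for the logistic loss, and $\rho=\infty$ for the squared and exponential losses. For a neuron $v$, put
$$q(v)=a^2-\|w\|^2,\qquad \beta(v)=\operatorname{sign}(a)\sqrt{\max(q(v),0)}.$$
The function $\beta$ is continuous and positively homogeneous. We write $v'\preceq v$ if $\beta(v')$ lies in the closed interval between $0$ and $\beta(v)$. For states, $\theta'\preceq\theta$ means that $\theta'_j\preceq\theta_j$ for all $j$.

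A map $F$ on states is *permutation equivariant* if $F(\pi\theta)=\pi F(\theta)$ for every permutation $\pi$ of the neurons. The following two constraints are verified in Appendix A.

**Claim 1.** *Every training map is permutation equivariant. If $\rho\le1$, then also $S_D(\theta)\preceq\theta$ for all $D$ and $\theta$.*

## 3 SGD is a universal approximator of maps between weights

A state is *nondegenerate* if every $w^j$ is nonzero and no neuron is a positive multiple of another. Let the initialization $\Theta$ be any random state that is almost surely nondegenerate. Gaussian initializations qualify, as do their balanced and zero-output-layer variants. For random states, let
$$\mathsf d(\Theta,\Theta')=\mathbb E\min(1,\|\Theta-\Theta'\|),$$
which metrizes convergence in probability. We call $F$ *trainable* if for every $\epsilon>0$ there is one deterministic sequence $D$ with $\mathsf d(S_D(\Theta),F(\Theta))\le\epsilon$.

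**Theorem 2.** *Let $\rho>1$. A map $F$ is trainable if and only if it agrees almost surely at $\Theta$ with a permutation equivariant map.*

**Theorem 3.** *Let $\rho\le1$. A map $F$ is trainable if and only if it agrees almost surely at $\Theta$ with a permutation equivariant map and $F(\Theta)\preceq\Theta$ almost surely.*

In both theorems, the examples can be taken from any prescribed dense subset of $\mathbb B\times\{\pm1\}$. For instance, it suffices to select and order examples from an infinite i.i.d. sample with full support.

The class in Theorem 3 does not shrink as $\eta\to0$. In particular, if every neuron starts with $|a|\le\|w\|$, then this inequality and equivariance are the only constraints, however small the learning rate.

Call a continuous function $H(\theta^1,\dots,\theta^N)$ of $N\ge1$ states a *law* if it never increases when all $N$ states take an SGD step on the same example.

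**Corollary 4.** *If $\rho>1$, every law is constant. If $\rho\le1$, then a continuous $H$ is a law if and only if*
$$H(\tilde\theta^1,\dots,\tilde\theta^N)\le H(\theta^1,\dots,\theta^N)\quad\text{whenever }\tilde\theta^i\preceq\theta^i\text{ for all }i.$$
*In both cases, every continuous conserved quantity is constant.*

So no continuous correction, even one depending on $\eta$, turns balancedness into a nontrivial conservation law of SGD.

**Corollary 5.** *Let $\eta,\epsilon>0$. Let $A_1,\dots,A_N$ partition the states into permutation invariant Borel sets, and let $f_1,\dots,f_N$ be networks of width $m$. There is a sequence $D$ such that, with probability at least $1-\epsilon$, the network $f_{S_D(\Theta)}$ is uniformly within $\epsilon$ of $f_i$ on $\mathbb B$, where $i$ is the index with $\Theta\in A_i$.*

The case $N=1$ is teaching from an unknown initialization. Both corollaries are proved in Appendix C.

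### 3.1 A key step: SGD can compute contextual mappings

Suppose that we want to teach a network with $m$ different neurons. Each neuron of the learner must take a different role, so it needs information about all the others. We store this information in its direction.

Let $\mathbb M=\{v:|q(v)|=1,\ w\ne0\}$. A neuron with $w\neq0$ and $q\ne0$ can be written uniquely as $r\xi$, with *size* $r=r(v)=\sqrt{|q(v)|}$ and *direction* $\xi\in\mathbb M$. Its *type* is $\beta(\xi)\in\{-1,0,1\}$. A nondegenerate state is *regular* if $q(\theta_j)\ne0$ for all $j$.

**Definition 3.1 (Contextual mapping).** Let $K$ be a compact set of regular states and let $\gamma>0$. A map $G$ on $K$ is a *$\gamma$-contextual mapping* if there are a finite set $P\subset\mathbb M$ and a decoder on $P$ such that the following holds for each $\theta\in K$.

1. $G(\theta)_j=r'_jp_j$, where $p_j\in P$, $r'_j>0$ and $|r_j'-r(\theta_j)|\le\gamma$.
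2. There is a regular state $\hat\theta$ within $\gamma$ of $\theta$ such that, for every $j$, the decoder sends $p_j$ to $(\hat\theta_j,\{\hat\theta_1,\dots,\hat\theta_m\})$. Moreover, $p_j$ and $\hat\theta_j$ have the same type.

Up to error $\gamma$, the decoded pair is the information on which the $j$-th output of an equivariant map depends. Lemma 8 shows that SGD can compute such mappings at every learning rate.

### 3.2 Proof of Theorems 2 and 3

We need a notion of approximation that survives composition.

**Definition 3.2.** For random states, write $\Theta\Rightarrow\Theta'$ if for every $\epsilon>0$ there are $\delta>0$ and a random training sequence $D$ such that
$$\mathsf d(\tilde\Theta,\Theta)\le\delta\quad\text{implies}\quad\mathsf d(S_D(\tilde\Theta),\Theta')\le\epsilon$$
for every random state $\tilde\Theta$. Here $D$ is drawn independently of $(\tilde\Theta,\Theta,\Theta')$, and a run with a tie is charged the maximal error $1$.

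The following rules are direct consequences.

- **(R1)** The relation is transitive, by concatenating independent sequences.
- **(R2)** If $\Theta\Rightarrow\Theta_n$ for all $n$ and $\Theta_n\to\Theta'$ in probability, then $\Theta\Rightarrow\Theta'$.
- **(R3)** If a fixed sequence $D$ almost surely has no tie from $\Theta$, then $\Theta\Rightarrow S_D(\Theta)$. Indeed, near such a starting point there are no ties and $S_D$ is continuous.
- **(R4)** It suffices to prove $\Theta\Rightarrow\Theta'$ conditionally on events $\{\Theta\in A\}$ of probability arbitrarily close to $1$.

The main work is the next proposition, proved in Section 4.

**Proposition 6.** *Let $\eta>0$ be arbitrary. If $\Theta$ is almost surely nondegenerate, $F$ is permutation equivariant, and $F(\Theta)\preceq\Theta$ almost surely, then $\Theta\Rightarrow F(\Theta)$.*

**Step 1. The conditions are necessary.** If $F$ is trainable, some sequence of training maps converges to $F$ almost surely at $\Theta$. The set of states where this sequence converges is permutation invariant, and the limit is equivariant there by Claim 1. Extend it by the identity elsewhere. If $\rho\le1$, then $F(\Theta)\preceq\Theta$ almost surely, since $\preceq$ is a closed relation.

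**Step 2. If $\Theta\Rightarrow F(\Theta)$, then $F$ is trainable.** Take $\tilde\Theta=\Theta$ in Definition 3.2. By averaging, some fixed $D$ has error at most $\epsilon$, with ties charged $1$. A run without ties depends continuously on the examples. By dominated convergence, we may therefore move the examples into a given dense set at an additional cost of $\epsilon$. With Proposition 6, this proves Theorem 3.

**Step 3. Two large steps remove the inequality.** Let $\rho>1$ and let $F$ be equivariant. By rounding each output neuron and using (R2), assume that $F(\Theta)_j=z_{i_j}$ for a fixed finite list of neurons $z_1,\dots,z_L$. Let $k_j\in[m]$ be the lexicographic rank of $\Theta_j$ and put $\zeta_j=mi_j+k_j$. The numbers $\zeta_j$ are distinct, and $\zeta_j$ determines $i_j$. Let $J_+=\{j:\beta(z_{i_j})\ge0\}$ and $J_-=[m]\setminus J_+$.

Choose $t_0$ with $c_*=\eta|\phi'(t_0)|>1$, and labels $y_\pm$ with $-\eta y_\pm\phi'(t_0)=\pm c_*$. For a large constant $U$, send each neuron $j\in J_\pm$ to
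$$(A_\pm,\ \pm U,\ \zeta_j,\ 0,\dots,0),\qquad A_\pm=\frac{y_\pm t_0}{|J_\pm|\,U}.$$
This assignment is equivariant and its values have $\beta=0$, so Proposition 6 reaches it.

Now feed $(e_1,y_+)$ and then $(-e_1,y_-)$. For large $U$ there are no ties, the first step moves only $J_+$, and the second moves only $J_-$. In each step whose group is nonempty, $yf_\theta(x)=t_0$. Hence neuron $j\in J_\pm$ ends at
$$(A_\pm\pm c_*U,\ \pm U+c_*A_\pm,\ \zeta_j,\ 0,\dots,0),\qquad\text{where}\quad q=(c_*^2-1)(U^2-A_\pm^2)-\zeta_j^2 .$$
For large $U$, this neuron satisfies $\pm\beta>\max_i|\beta(z_i)|$.

The new state is nondegenerate. Neurons in one group have the same nonzero $a$ and different $\zeta_j$, while the two groups have opposite signs of $a$. Apply Proposition 6 again, to the map that reads $\zeta_j$ from each neuron and outputs $z_{i_j}$. By (R1) and (R3), $\Theta\Rightarrow F(\Theta)$. This proves Theorem 2. ∎

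## 4 Proof of Proposition 6: three roles of an SGD step

Feed the example $(\lambda x,y)$ with $\lambda>0$ small. It moves $\theta_j$ along $X_x(\theta_j)$ with coefficient
$$-\eta\lambda y\,\phi'(0)-\eta\lambda^2\phi''(0)f_\theta(x)+o(\lambda^2).$$
We use three effects of this update.

1. The leading term acts on each neuron separately. It can quantize directions (Lemma 7).
2. The second term depends on the whole network. It can compute contextual mappings (Lemma 8).
3. A discrete step changes $q$ at second order. This can set the sizes of the output neurons (Lemma 9).

### 4.1 Quantization by small steps

**Lemma 7.** *Let $\Theta_j=r_j\xi_j$, with $r_j>0$ and $\xi_j\in\mathbb M$ almost surely. Let $T:\mathbb M\to\mathbb M$ have finite range and preserve types. Then $\Theta\Rightarrow(r_jT(\xi_j))_{j\in[m]}$.*

The proof is in Appendix B. We use this lemma to attach *tags* to neurons. A tag belongs to a finite set and is represented by a point of $\mathbb M$, with different tags at different points. Lemma 7 lets us move the tags anywhere within their types, without changing any sizes.

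### 4.2 Contextual mapping by the curvature of the loss

**Lemma 8.** *Let $\Theta$ take values in a compact set $K$ of regular states. For every $\gamma>0$, there is a $\gamma$-contextual mapping $G$ on $K$ with $\Theta\Rightarrow G(\Theta)$.*

*Proof.* By compactness, all sizes lie in some interval $[1/B,B]$ and all directions lie in a compact subset of $\mathbb M$. Also, two directions in the same state are at least some $\delta_0>0$ apart.

Fix a small $\kappa<\delta_0$. Partition this set of directions into Borel cells $C_1,\dots,C_N$, each of one type and of diameter at most $\kappa$. Choose $\bar\xi_\ell\in C_\ell$. No cell contains two neurons of the same state. By Lemma 7, tag each neuron with the index of its cell.

We now sweep through $\ell=1,\dots,N$. Round $\ell$ appends to every tag a measurement of cell $\ell$. Put $s_\ell=-1$ if $C_\ell$ has type $-1$, and $s_\ell=1$ otherwise.

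*Select.* Move the tags to distinct points of $\mathbb M$ with $w_1>0$. Place those that originated in $C_\ell$ where $|aw_1-s_\ell|<\kappa$, and all others where $|aw_1|<\kappa$. These conditions define nonempty open subsets of the relevant types.

We will ensure that each round changes each size by at most $\kappa/N$. The current network $f$ therefore satisfies
$$
s_\ell f(e_1)=\begin{cases}r(\Theta_j)^2+O(\kappa)&\text{if neuron }j\text{ started in }C_\ell,\\ O(\kappa)&\text{if no neuron started in }C_\ell.\end{cases}\tag{2}
$$
The implied constants depend only on $m$ and $B$.

*Shift.* Feed $(\lambda e_1,1)$, using (R3). A neuron $rp$, with tag $p\in\mathbb M$, becomes
$$r\,\big(p+bX_{e_1}(p)\big),\qquad b=-\eta\lambda\,\phi'(\lambda f(e_1)).$$
There are finitely many tags and $f(e_1)$ is bounded. So for small $\lambda$, types are preserved, sizes change by at most $\kappa/N$, and the possible directions arising from different tags form disjoint sets.

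The vector $X_{e_1}(p)$ is nonzero and tangent to $\mathbb M$ at $p$, so it is not parallel to $p$. Hence the new direction determines both $p$ and $b$. Since $\phi''(0)\ne0$, for small $\lambda$ the number $b$ in turn determines $f(e_1)$.

*Record.* By Lemma 7, replace the new direction by a tag representing the pair $\big(p,\lfloor s_\ell f(e_1)/\kappa\rfloor\big)$.

After $N$ rounds, each tag lists its original cell and all $N$ measurements. For small $\kappa$, equation (2) identifies the occupied cells. It also gives the size of the occupant of each such cell as a number $\hat r_\ell>0$ with error $O(\kappa)$. Decode that occupant as $\hat r_\ell\bar\xi_\ell$. Definition 3.1 holds once $\kappa$ is small enough. ∎

### 4.3 Value mapping by discrete steps

**Lemma 9.** *Let $P\subset\mathbb M$ be finite, and let $\Theta_j=r_jp_j$ with $r_j>0$ and $p_j\in P$. If $T:P\to\mathbb R^{1+d}$ satisfies $T(p)\preceq p$ for all $p$, then $\Theta\Rightarrow(r_jT(p_j))_{j\in[m]}$.*

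*Proof.* Slightly increasing $\|w\|$ in $T(p)$ preserves $T(p)\preceq p$. So by (R2) we may assume that each $T(p)$ has $w\ne0$, $q\ne0$ and $q<1$.

Throughout the proof, neuron $j$ equals $r_jv_{p_j}$ for deterministic vectors $v_p$ with distinct directions. Initially $v_p=p$. Lemma 7 lets us move these to any vectors with $w\neq0$ and the same values of $q$ and $\beta$. We first raise each $q(v_p)$ above its target, and then lower it by the right amount.

*Raising $q$.* Tags of type $\pm1$ already have $q(v_p)=1>q(T(p))$. Move them to $\{w_1<0\}$.

For tags of type $0$, both $q(v_p)$ and $q(T(p))$ are negative. Move these tags to vectors $(0,w)$ with distinct directions, each making an angle of at most $60^\circ$ with $e_1$. Then $f(e_1)=0$. Feed $(\lambda e_1,1)$, with $\lambda\le1$ fixed so that $c_0=\eta\lambda|\phi'(0)|<1$.

This leaves every $w$ unchanged, so the directions remain distinct. It multiplies each negative $q(v_p)$ by a factor in $[1-c_0^2,\,1-c_0^2/4]$. After finitely many repetitions of the move and the step, $q(v_p)>q(T(p))$ for all $p$.

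*Lowering $q$.* Treat one tag $p$ at a time, and put $\Delta=q(v_p)-q(T(p))>0$. Decrease $\lambda$, and with it $c_0$, until $\Delta/c_0^2>q(v_p)$. Let $a=\pm\sqrt\Delta/c_0$, with the minus sign exactly when $p$ has type $-1$. For small $u>0$, move $v_p$ to
$$\Big(a,\ u,\ \sqrt{a^2-u^2-q(v_p)},\ 0,\dots,0\Big),$$
and move all other tags to fixed positions in $\{w_1<0\}$. Feed $(\lambda e_1,y)$, where $-y\phi'(0)$ has the sign of $a$. Only neurons with tag $p$ move.

As $u\downarrow0$, we have $f(e_1)\to0$. By (R2), we therefore reach the state in which $v_p$ is replaced by
$$\Big(a,\ \sqrt\Delta,\ \sqrt{a^2-q(v_p)},\ 0,\dots,0\Big).$$
This vector has the same $q$ and $\beta$ as $T(p)$. Its direction differs from the others because $w_1>0$.

Once all tags have been treated, Lemma 7 moves each $v_p$ to $T(p)$. ∎

### 4.4 Finishing the proof of Proposition 6

**Reduction to continuous maps.** Apply Lusin's theorem to the sum of the laws of all permutations of $\Theta$. It gives a continuous $\tilde F$ that agrees with $F$ at every $\pi\Theta$, with probability as close to $1$ as desired. The map $\frac1{m!}\sum_\pi\pi^{-1}\tilde F(\pi\theta)$ is continuous and equivariant. In its $j$-th output $(a,w)$, clip $a$ to the interval
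$$\Big[-\sqrt{\|w\|^2+\sigma(-\beta(\theta_j))^2},\ \ \sqrt{\|w\|^2+\sigma(\beta(\theta_j))^2}\Big].\tag{3}$$
This interval consists exactly of the $a$ with $(a,w)\preceq\theta_j$, and clipping is jointly continuous. The resulting map still agrees with $F$ at $\Theta$ with probability close to $1$. By (R2), we may thus assume that $F$ is continuous and equivariant, with $F(\theta)\preceq\theta$ everywhere.

**Regular initializations.** Suppose that $\Theta$ is almost surely regular. By (R4), assume that it lies in a compact set of regular states. Apply Lemma 8. For a tag $p$ that decodes to $(\hat\theta_j,\{\hat\theta_1,\dots,\hat\theta_m\})$, define
$$T(p)=F(\hat\theta)_j\,/\,r(\hat\theta_j),$$
and put $T(p)=p$ for tags that never occur. Equivariance makes $T$ well defined. Also $T(p)\preceq p$, because $F(\hat\theta)\preceq\hat\theta$ and the types of $p$ and $\hat\theta_j$ agree.

By Lemma 9, we reach the state with neurons $r_j'F(\hat\theta)_j/r(\hat\theta_j)$. As $\gamma\to0$, it converges to $F(\Theta)$. Rule (R2) gives $\Theta\Rightarrow F(\Theta)$.

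**Balanced neurons.** In general, some neurons may have $q=0$. By Fubini's theorem, there is a unit vector $x$ with $0<|w^j\cdot x|<\|w^j\|$ for all $j$, almost surely. By (R4), assume that $\Theta$ lies in a compact set of nondegenerate states, and that all $|w^j\cdot x|$ and all nonzero $|q(\Theta_j)|$ are bounded away from zero.

Feed $(\lambda x,1)$ and $(-\lambda x,1)$, and call the result $\Theta^\lambda$. For small $\lambda$, there are no ties and each neuron moves exactly once. By (4) in Appendix A, a neuron with $q=0$ acquires $q<0$. Thus $\Theta^\lambda$ is regular, and
$$\Theta\Rightarrow\Theta^\lambda\Rightarrow F(\Theta^\lambda).$$
Letting $\lambda\to0$ completes the proof. ∎

### 4.5 Tightness of the assumptions

**Nondegeneracy.** A neuron with $w=0$ never moves. If $\theta_i=\lambda\theta_j$ with $\lambda>0$, then this relation persists with the same $\lambda$. So the theorems do not extend to all initializations.

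**Dimension.** For $d=1$, the inequality in (4) is an equality. When $\rho\le1$, this makes $|q|$ nonincreasing, so Theorem 3 fails.

**Curvature.** If $\phi$ is affine, each neuron evolves independently of the others. Both theorems then fail for Gaussian initialization with $m\ge2$. The curvature of the loss plays the part that self-attention plays in a Transformer.

## 5 Discussion

Our results delimit what can be proved about SGD without using properties of the data. For the squared loss, any statement that is preserved under limits in probability and holds for all training maps also holds for all equivariant maps. For example, by Corollary 5, one training sequence can produce a good classifier on finitely many given seeds and an unrelated classifier on nearly all other Gaussian initializations.

Both theorems hold for any minibatch size. Sufficiency follows by filling each batch with copies of one example, and Appendix A covers necessity.

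The theorems are existence results. We give no bound on the length of the sequences, which use inputs of very small norm and both labels on nearby inputs. It remains open which maps are trainable in polynomially many steps, or when labels are a fixed function of the input. Our proof also does not cover biases, several outputs or greater depth.

## A Proof of Claim 1

The coefficient $c$ in (1) is permutation invariant, so each step is equivariant.

A step sends a neuron $(a,w)$ to $(a+w\cdot g,\ w+ag)$, where $g=c\,\mathbb 1\{w\cdot x>0\}\,x$ and $\|g\|\le\rho$. For a minibatch, $g$ is an average of such vectors. Expanding the squares gives
$$q_{\rm new}=q+(w\cdot g)^2-a^2\|g\|^2\ \le\ (1-\|g\|^2)\,q.\tag{4}$$
Let $\rho\le1$. If $q\le0$, then $q_{\rm new}\le0$. If $q>0$, then $q_{\rm new}\le q$, and $a$ keeps its sign because $|w\cdot g|\le\|w\|<|a|$. The claim follows since $\preceq$ is transitive. ∎

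## B Proof of Lemma 7

Let $K\subset\mathbb R^{1+d}$ be compact. Call a map $G:K\to\mathbb R^{1+d}$ *realizable* if for every $\gamma>0$ there are $\delta>0$ and a random sequence $D$ with the following property. Whenever $v_1,\dots,v_m\in K$ and $\|\theta_j-v_j\|\le\delta$ for all $j$, with probability at least $1-\gamma$ the run from $\theta$ has no tie and $\|S_D(\theta)_j-G(v_j)\|\le\gamma$ for all $j$. Compositions and uniform limits of realizable maps are realizable.

### B.1 Averaging small steps

Call a random vector field $Y$ *available* on a compact set $K'$ if it is bounded there by a constant and the following holds for some $C$. For all small $h>0$, one can draw a training sequence $D$ jointly with $Y$ so that, for each $\theta\in(K')^m$, with probability at least $1-h^2$ the run has no tie and
$$\|S_D(\theta)_j-\theta_j-hY(\theta_j)\|\le Ch^2\quad\text{for all }j.$$
The next lemma is the standard ODE method of stochastic approximation (Kushner & Yin, 2003).

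**Lemma 10.** *Let $V$ be a smooth vector field on an open set $O$. Suppose that, on every compact subset of $O$, it is a uniform limit of means of available fields. Then its time-one flow is realizable on every compact $K$ whose trajectories stay in $O$ up to time one.*

*Proof.* Let $K'\subset O$ be a compact neighborhood of these trajectories, and let $L$ be a Lipschitz constant of $V$ on $K'$. Choose an available $Y$ with $\|\mathbb EY-V\|\le\kappa$ on $K'$. Take $1/h$ to be an integer and concatenate $1/h$ independent copies of its sequence. Let $v^i$ be the position of a given neuron after $i$ copies, and stop the analysis when any neuron first leaves $K'$.

The probability that some copy before this time fails is at most $h$. The stopped martingale $h\sum_i\big(Y_i(v^i)-(\mathbb EY)(v^i)\big)$ has second moment $O(h)$. By Doob's inequality, its norm stays below $h^{1/4}$ except with probability $O(h^{1/2})$. Outside these events, for every neuron and up to the stopping time,
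$$\Big\|v^k-v^0-h\sum_{i<k}V(v^i)\Big\|\le\kappa+h^{1/4}+Ch.$$
By Grönwall's inequality, $v^k$ is within $e^L(\delta+\kappa+o(1))$ of the intended trajectory at time $kh$, as $h\to0$. Choose $\delta$ and $\kappa$ small, and then $h$ small. Then no neuron leaves $K'$, and the final error and failure probability are at most $\gamma$. ∎

For a unit vector $x$ and $\alpha\ne0$, consider the example $(\lambda x,y)$ with $\lambda=h|\alpha|/(\eta|\phi'(0)|)$ and $y=-\operatorname{sign}(\alpha\phi'(0))$. By (1), it acts as
$$\theta_j\mapsto\theta_j+h\alpha X_x(\theta_j)+O(h^2),\tag{5}$$
uniformly for bounded $\theta$ and $\alpha$.

If $x$ is uniform on the unit sphere, $b\in\mathbb R^d$ and $w\ne0$, then symmetry under $x\mapsto-x$ gives
$$\mathbb E\big[2d\,(b\cdot x)X_x(a,w)\big]=(b\cdot w,\ ab).$$
The time-one flow $g_b$ of this linear field is a hyperbolic rotation, or *boost*. By (5) and Lemma 10, $g_b$ is realizable on any given compact subset of $\{w\ne0\}$ when $\|b\|$ is small enough. The construction and its error bounds are uniform over such $b$.

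### B.2 Realizing all even fields that conserve $q$

Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $\langle t,v\rangle=t\cdot Jv$, so that $q(v)=\langle v,v\rangle$. Boosts preserve this bilinear form.

**Lemma 11.** *Let $V$ be a smooth vector field on $O=\{w_1\ne0\}$. Suppose that $V(\lambda v)=|\lambda|V(v)$ for all $\lambda\ne0$, and that $\langle V(v),v\rangle=0$. Then $V$ satisfies the hypothesis of Lemma 10.*

*Proof.* Fix a compact $K'\subset O$ and a compact neighborhood $K''\subset O$ of it. Choose $b_0>0$ so that every boost $g_b$ with $\|b\|\le b_0$ is realizable on $K''$ and maps $K'$ into the interior of $K''$. Put $\kappa=\frac12\tanh b_0$.

**Conjugating a step.** For $n,t\in\mathbb R^{1+d}$, define
$$Y_{n,t}(v)=\mathbb 1\{n\cdot v>0\}\big((n\cdot v)\,t-\langle t,v\rangle Jn\big).$$
This is linear in $t$, and $Y_{n,Jn}=0$. Also $Y_{(0,x),e_0}=X_x$.

Let $g$ be a boost, let $t=g^{-1}e_0$, and suppose that $n\cdot t=0$. Then $g^{-\top}n=(0,x)$ for some $x$. Since $g^{-1}Jg^{-\top}=J$,
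$$Y_{n,t}(v)=g^{-1}X_x(gv).\tag{6}$$
Every vector $(1,\tau)$ with $\|\tau\|\le2\kappa$ is a positive multiple of $g_b^{-1}e_0$ for some $\|b\|\le b_0$.

Now let $n=(n_0,\bar n)$ satisfy $|n_0|<\kappa\|\bar n\|$, and let $t$ be arbitrary. Put
$$t'=t-\frac{n\cdot t}{n\cdot Jn}Jn,\qquad t_*=\Big(1,\,-\frac{n_0\bar n}{\|\bar n\|^2}\Big).$$
Both vectors are orthogonal to $n$, and
$$Y_{n,t}=Y_{n,\,t'+Rt_*}-Y_{n,\,Rt_*}.\tag{7}$$
For large $R$, both $t'+Rt_*$ and $Rt_*$ are positive multiples of vectors $(1,\tau)$ with $\|\tau\|\le2\kappa$. So both terms of (7) are multiples of fields of the form (6) with $\|b\|\le b_0$. For fixed $t$, one $R$ works on any compact set of such $n$.

**Decomposing $V$.** For a scalar function $\chi$, put $Z_{\chi,t}(v)=\chi(v)t-\langle t,v\rangle J\nabla\chi(v)$. Write $V=\sum_{k=0}^dV_ke_k$. Differentiating $\langle V,v\rangle=0$ gives $\sum_k\langle e_k,v\rangle\nabla V_k=-JV$. Therefore
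$$V=\tfrac12\sum_kZ_{V_k,e_k}.\tag{8}$$

We approximate each $V_k$ by ridge functions in the usual way (Pinkus, 1999). By homogeneity, $V_k(v)=|w_1|P_k(z)$ for a smooth $P_k$, where $z=(a,w_2,\dots,w_d)/w_1$. Polynomials approximate $P_k$ in $C^1$ on compact sets.

Every polynomial is a linear combination of powers $(\omega\cdot z)^i$, with $\omega=(\omega_0,\omega_2,\dots,\omega_d)$ in the open set $|\omega_0|<\kappa\|(\omega_2,\dots,\omega_d)\|$. This set is nonempty because $d\ge2$. To see the claim, note that a linear functional annihilating these powers in degree $i$ gives a polynomial in $\omega$ that vanishes on an open set. All its coefficients vanish, so the functional annihilates every monomial of degree $i$.

Let $\psi$ be smooth and compactly supported, with $\psi(s)=s^i$ near the range of $\omega\cdot z$ on $K'$. Near $K'$, we have
$$|w_1|(\omega\cdot z)^i=\tfrac12\int\psi''(s)\,\big[\sigma(n_s\cdot v)+\sigma(-n_s\cdot v)\big]\,ds,\qquad n_s=(\omega_0,-s,\omega_2,\dots,\omega_d).$$
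Hence $V_k$ is approximated in $C^1$ on $K'$ by functions $\chi_k(v)=\int\sigma(n\cdot v)\,d\nu_k(n)$. Here $\nu_k$ is a finite signed measure with compact support in $\{|n_0|<\kappa\|\bar n\|\}$. Since $\psi''$ is bounded and $|w_1|$ is bounded below on $K'$,
$$|\nu_k|\{n:|n\cdot v|\le\gamma\}=O(\gamma)\quad\text{uniformly for }v\in K'.\tag{9}$$
Differentiation under the integral gives $Z_{\chi_k,e_k}=\int Y_{n,e_k}\,d\nu_k(n)$.

Now sample $(k,n)$ in proportion to the measures $|\nu_k|$, and sample one of the two terms in (7). By (8), $V$ is uniformly approximated on $K'$ by the mean of a random field
$$Y(v)=\alpha\,g^{-1}X_x(gv),$$
where $\alpha$ is bounded and nonzero, $\|x\|=1$, and $g=g_b$ with $\|b\|\le b_0$.

**This field is available.** Realize $g$ with accuracy and failure probability $h^3$, take the step (5), and realize $g^{-1}$ to the same standard. The approximation of $g$ can change the activation of a neuron, or cause a tie at the middle step, only if $|n\cdot\theta_j|=O(h^3)$. By (9), this has probability $O(h^3)$. So except with probability $O(h^3)$, the result is $\theta_j+hY(\theta_j)+O(h^2)$ for all $j$. ∎

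Training is invariant under orthogonal changes of the input coordinates. So Lemma 11 also holds with $w_1$ replaced by $w\cdot e$, for any unit vector $e$.

### B.3 Finishing the proof of Lemma 7

By Fubini's theorem, we can choose orthonormal input coordinates in which almost surely every $\xi_j$, and also every point in the range of $T$, has $w_1\ne0$.

Fix $\gamma>0$. By inner regularity, there are a constant $B$ and compact sets $A_p\subset T^{-1}(p)\cap\{w_1\ne0\}$, one for each $p$ in the range of $T$, with the following property. With probability at least $1-\gamma$, all $\xi_j$ lie in $\bigcup_pA_p$ and all $r_j$ lie in $[1/B,B]$.

**Moving into a half-space.** Consider the field
$$(\dot w_1,\dot w_2)=\frac{(-w_1w_2,\ w_1^2)}{\sqrt{w_1^2+w_2^2}},$$
with all other coordinates fixed. Every real multiple of it satisfies the assumptions of Lemma 11. It preserves $w_1^2+w_2^2$, and the polar angle of $(w_1,w_2)$ obeys $\dot\varphi=\cos\varphi$. So its flow stays in $\{w_1\ne0\}$ and turns $(w_1,w_2)$ toward $e_2$, uniformly on compact sets. For a large time, the flow map $\Psi$ sends all $A_p$ and all $p$ into $\mathbb M^+=\mathbb M\cap\{w_2>0\}$.

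Every smooth, compactly supported vector field on $\mathbb M^+$ has a realizable flow. To see this, extend it by positive homogeneity, then by zero to the rest of $\{w_2>0\}$, and then evenly to $\{w_2<0\}$. Lemmas 10 and 11 apply with $e=e_2$.

Each of the three types in $\mathbb M^+$ is parametrized by $(a,w/\|w\|)$, which ranges over an open interval times an open hemisphere. We may thus identify each type with $\mathbb R^d$ by a diffeomorphism.

**Quantizing.** In each copy of $\mathbb R^d$, take a grid so fine that no closed cube meets two of the sets $\Psi(A_p)$. Shift the grid so that almost surely no $\Psi(\xi_j)$ lies on a face. Keep the finitely many cubes that meet some $\Psi(A_p)$, and assign each the corresponding target $\Psi(p)$. Shrink these cubes slightly, so that they are disjoint and at most $\gamma$ more probability is lost.

Choose a compactly supported smooth field that equals $z_Q-z$ on each cube $Q$ with center $z_Q$. Its flow contracts each cube uniformly to its center. Hence the map sending each cube to its center is realizable.

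Since $d\ge2$, compositions of compactly supported flows move any finite tuple of distinct points of $\mathbb R^d$ to any other such tuple. One moves the points one at a time, along paths that avoid the rest. Taking a limit allows targets to coincide. So we can send each center to its target $\Psi(p)$. Finally, apply $\Psi^{-1}$.

All these maps preserve sizes. We have therefore realized $r\xi\mapsto rT(\xi)$ on a compact set that contains all neurons of $\Theta$ with probability at least $1-2\gamma$. Take $D$ and $\delta\le1$ from the definition of realizability, with accuracy $\gamma$. If $\mathsf d(\tilde\Theta,\Theta)\le\gamma\delta$, then $\|\tilde\Theta-\Theta\|\le\delta$ except with probability $\gamma$. The error in Definition 3.2 is then at most $5\gamma$. ∎

## C Proofs of the corollaries

**Corollary 4.** Let $H$ be a law. First suppose that $\theta^1,\dots,\theta^N$ are nondegenerate and that none is a permutation of another. Let $\tilde\theta^i$ be arbitrary targets, subject to $\tilde\theta^i\preceq\theta^i$ if $\rho\le1$.

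Define $F(\pi\theta^i)=\pi\tilde\theta^i$, and let $F$ be the identity elsewhere. Apply Theorem 2 or 3, with $\Theta$ uniform on $\{\theta^1,\dots,\theta^N\}$. Common training sequences then bring all the $\theta^i$ arbitrarily close to their targets. By continuity,
$$H(\tilde\theta^1,\dots,\tilde\theta^N)\le H(\theta^1,\dots,\theta^N).$$
Such initial tuples are dense, so the inequality extends to all tuples. When $\rho\le1$, we clip the targets by (3) along the approximation.

For $\rho>1$, the inequality makes $H$ constant. For $\rho\le1$, it is the stated condition, whose sufficiency is Claim 1. If $H$ is conserved, then both $H$ and $-H$ are laws. Since $0\preceq\theta$ for every state, $H$ equals $H(0,\dots,0)$ everywhere. ∎

**Corollary 5.** By rescaling neurons, represent each $f_i$ by a state $\theta^i$ with $|a|\le\|w\|$ in every neuron. For a nondegenerate $\theta\in A_i$, put $F(\theta)_j=\theta^i_{k_j}$, where $k_j$ is the lexicographic rank of $\theta_j$. Let $F$ be the identity on degenerate states.

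This map is equivariant and satisfies $F(\theta)\preceq\theta$, so it is trainable for every $\eta$. The corollary follows because $\theta\mapsto f_\theta$ is continuous into the uniform norm on $\mathbb B$. ∎
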